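# Which Gates Admit Short Universal Identification Sequences?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A *universal identification sequence* for a class of functions is a list of inputs on which no two members of the class agree. Goldman, Kearns and Schapire used fixed points of amplification functions to obtain such sequences, of polynomial length, for logarithmic-depth read-once majority formulas and NAND formulas. We determine the order of growth of the shortest sequence for *every* finite basis of gates. At logarithmic depth exactly four orders occur: $n^{\Theta(1)}$, $n^{\Theta(\log\log n)}$, $n^{\Theta(\log n)}$ and $2^{n^{\Theta(1)}}$. A decidable criterion tells which one applies. For monotone gates, other than AND alone or OR alone, polynomial length is possible if and only if the amplification functions share a fixed point in $(0,1)$. Whenever short sequences exist, there is also a polynomial-time non-adaptive identification algorithm.

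## 1 Introduction

This paper asks for which gates an unknown read-once formula can be identified from a short list of inputs chosen in advance. The *amplification function* $A_f(p)$ is the probability that $f=1$ when its inputs are independently 1 with probability $p$. Goldman, Kearns and Schapire [10] observed that $1/2$ is a fixed point of $A_f$ for every read-once majority formula, as is $(\sqrt5-1)/2$ for every read-once NAND formula. By sampling at these points they obtained universal identification sequences of polynomial length for logarithmic depth.

Most bases have no common fixed point, and the union of the two bases just mentioned is an example. This alone does not rule out short sequences, which may mix inputs of every Hamming weight and need not look random. Is the fixed point necessary, and what does it cost to do without one?

We answer both questions. Let $U_B(h,n)$ be the length of a shortest universal identification sequence for read-once formulas over a basis $B$, of depth at most $h$, on $n$ variables. We divide the finite bases into four types and prove the following bounds for large $h$ and all $n\ge 2k^h$, where $k$ is the largest fan-in.

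| Type | $U_B(h,n)$ | At depth $\Theta(\log n)$ | Example |
|---|---|---|---|
| I | $2^{\Theta(h)}\log n$ | $n^{\Theta(1)}$ | $\{\mathrm{NAND}\}$ |
| II | $2^{\Theta(h\log h)}\log n$ | $n^{\Theta(\log\log n)}$ | $\{\to\}$ |
| III | $2^{\Theta(h^2)}\log n$ | $n^{\Theta(\log n)}$ | $\{\to,\wedge\}$ |
| IV | $2^{2^{\Theta(h)}}\log n$ | $2^{n^{\Theta(1)}}$ | $\{\mathrm{MAJ},\mathrm{NAND}\}$ |

For monotone bases this gives a converse to the fixed-point method. For general bases the fixed point must be replaced by an invariant *interval* of probabilities. This is a real extension: almost all gates of a given large fan-in can be placed together in one basis of type I.

The main difficulty lies in the lower bounds. Since a sequence may use all Hamming weights, we need one formula that hides a variable for *every* $p$ simultaneously. We build it from a bounded number of formulas, at least one of which is nearly constant at each $p$. The depth needed to make them nearly constant accounts for the last three rows of the table.

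Read-once formulas have been studied extensively with adaptive queries. Angluin, Hellerstein and Karpinski [2] identify them over $\{\wedge,\vee,\neg\}$ using membership and equivalence queries, and Bshouty, Hancock and Hellerstein [7] do so for arbitrary gates of bounded fan-in. Schapire [12] learns them approximately, over the standard basis, under any product distribution. Chistikov [9], completing a method of Voronenko, shows that a read-once function is determined by suitable restrictions to $k$ variables. His test sets depend on the function tested. Our upper bounds use a probabilistic form of this idea, together with the union-bound argument of [10].

Bshouty [6] proves lower bounds for learning formulas in parallel, and Abasi, Bshouty and Mazzawi [1] give nearly optimal non-adaptive algorithms for monotone DNF. Without the read-once restriction, learnability has been classified according to the clone that the basis generates; see ten Cate [8]. Our types are not determined by the clone, as the first and last rows of the table show. We know of no earlier classification for non-adaptive identification, and of no earlier appearance of the two intermediate orders in this problem.

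Finally, iterating an amplification function to produce a nearly constant output is an idea of Moore and Shannon [11] and Valiant [13]. Brodsky and Pippenger [5] show that, for a single monotone gate, the slope at an endpoint separates slow from fast convergence. Sets of distributions closed under given gates are studied by Yashunsky [14].

## 2 Preliminaries

A *basis* $B$ is a finite set of nonconstant Boolean functions, called gates, each depending on all its inputs. Its largest fan-in is $k\ge2$. A *formula* over $B$ has distinct, unnegated variables at its leaves, so negation is available only if it is in $B$. A single variable has depth 0. Thus $U_B(h,n)$ is the least number of points of $\{0,1\}^n$ that separate all distinct functions computed by formulas of depth at most $h$. Implicit constants depend on $B$, logarithms are binary, and $\|u\|=\min(u,1-u)$.

Let $D^{(p)}$ be the distribution with independent bits of mean $p$. For a gate $g$, let $\hat g(u_1,\dots,u_d)$ be the probability that $g=1$ on independent bits with means $u_i$. Then
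$$A_{g(f_1,\dots,f_d)}=\hat g(A_{f_1},\dots,A_{f_d}).$$
Copies of a formula are always taken on fresh variables. In particular, a composition of amplification functions is again one.

The polynomial $\hat g$ is multilinear and nonconstant. Its extremes on a box are therefore attained at vertices, and never in the interior. Hence every $A_f$ maps $(0,1)$ into itself and $\{0,1\}$ into itself.

An input is *sensitive* at a Boolean point if flipping it changes the output. An endpoint $e\in\{0,1\}$ is *fixed* if $A_g(e)=e$ for all $g\in B$. In that case the *slope* $A_g'(e)$ is the number of inputs of $g$ that are sensitive at $(e,\dots,e)$.

For a closed interval $J\subseteq[0,1]$, let $B(J)$ be the set of all values $\hat g(u_1,\dots,u_d)$ with $g\in B$ and $u_i\in J$. We call $J$ *invariant* if $B(J)\subseteq J$.

- A *trap* is an invariant interval contained in $(0,1)$. It may be a single point, which is then a common fixed point.
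- A *funnel* is a family of intervals $J(s)$ such that $B(J(s))\subseteq J(s-Cs^2)$ for some $C>0$ and all small $s>0$. It must have one of the forms $[s,b]$, $[a,1-s]$ or $[s^i,1-s^j]$, with constants $a,b\in(0,1)$ and $i,j\in\{1,k+1\}$.

The *type* of $B$ is given by the first of the following conditions that holds.

**I.** There is a trap, or a fixed endpoint at which every gate has slope equal to its fan-in.

**II.** There is a funnel, or a fixed endpoint at which every slope is 1.

**III.** There is a fixed endpoint at which every slope is positive.

**IV.** None of the above.

These are first-order statements about the reals, so the type is decidable by Tarski's theorem. It is unchanged by *duality*, which exchanges 0 and 1.

**Lemma 2.1** *If every gate has a sensitive input at every Boolean point, then $[s,1-s]$ is a funnel.*

**Proof:** At the vertex of $[s,1-s]^d$ nearest a Boolean point $z$, the probability that $g$ differs from $g(z)$ lies between $s(1-s)^{k-1}$ and $ks$. ∎

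## 3 Constructing universal identification sequences

In this section we prove the upper bounds. We first show that distinct read-once functions are far apart under any product distribution that gives each relevant variable some influence. We then choose a distribution for each type.

A *$k$-formula* is a function computed by a read-once formula with arbitrary gates of fan-in at most $k$, constants allowed. Unless it is constant, we represent it with no constants and with every gate depending on all its inputs. Fix a product distribution with means $p_x\in(0,1)$, and let $\mathrm{Inf}_x(f)$ be the probability that $x$ is sensitive. Call $f$ *$\gamma$-visible* if $\mathrm{Inf}_x(f)\|p_x\|\ge\gamma$ for every relevant variable $x$.

A nonempty set $S$ of relevant variables is a *module* of $f$ if $f=F(\varphi(x_S),\text{rest})$ for some Boolean functions $F,\varphi$. Equivalently, every restriction of $f$ to $S$ is one of $0,1,\varphi,\neg\varphi$. We regard $y=\varphi(x_S)$ as a new variable with its induced distribution.

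**Lemma 3.1** *Let $f$ be a $\gamma$-visible $k$-formula with a module $S$ as above. Then $F$ is a $\gamma$-visible $k$-formula, $\|p_y\|\ge\gamma$, and $\mathrm{Inf}_x(\varphi)\ge\gamma$ for $x\in S$.*

**Proof:** Fixing the rest of $S$ so that $\varphi$ becomes a literal of $x$ shows that $F$ is a $k$-formula. Influences outside $S$ are unchanged. The remaining claims follow from
$$\mathrm{Inf}_x(f)=\mathrm{Inf}_x(\varphi)\,\mathrm{Inf}_y(F),\qquad \|p_y\|\ge\mathrm{Inf}_x(\varphi)\|p_x\|.\qquad∎$$

**Lemma 3.2** *Let $f$ be a $\gamma$-visible $k$-formula and $S$ a nonempty set of at most $k$ relevant variables. If the other variables are set at random, each possible restriction of $f$ to $S$ occurs with probability at least $\gamma^{5k^2}$.*

**Proof:** The paths from $S$ to the output meet at no more than $k-1$ gates. These gates cut the paths into at most $2k-1$ segments, possibly empty. The subformulas hanging off the paths are independent, and by Lemma 3.1 each takes each value with probability at least $\gamma$.

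Each gate on a segment thus computes a random unary function, and each of its possible outcomes has probability at least $\gamma^{k-1}$. With probability at least $\gamma$ all gates on the segment are nonconstant, since this is necessary for a variable below the segment to be sensitive.

Each possible nonconstant outcome of the whole segment has probability at least $\gamma^k$. Indeed, if no gate can compute both the identity and negation, there is only one such outcome. If some gate can, condition on the others being nonconstant and require the appropriate outcome of that gate.

For a possible constant outcome, take a setting that produces it, and consider the highest gate that is constant in that setting. Reproducing the outcome of this gate, and the nonconstant outcome of the part above it, has probability at least $\gamma^{2k-1}$.

The restriction is determined by the outcomes of the segments and by at most $(k-1)(k-2)$ side inputs to the meeting gates. These are independent, and $(2k-1)^2+(k-1)(k-2)\le5k^2$. ∎

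**Lemma 3.3** *Distinct $\gamma$-visible $k$-formulas $f,f'$ satisfy $\Pr[f\ne f']\ge\gamma^{6k^2}$.*

**Proof:** By induction on the number of relevant variables. If some variable is relevant to only one of the functions, they disagree with probability at least $\gamma$. If they have the same relevant variables, and there is at most one, they always disagree.

Otherwise a lowest gate of fan-in at least 2 in $f$ gives a module $S$, with $2\le|S|\le k$, computing some $\varphi$. If every restriction of $f'$ to $S$ is among $0,1,\varphi,\neg\varphi$, replace $\varphi$ by a variable in both functions and apply Lemma 3.1 and induction. If not, then with probability at least $\gamma^{5k^2}$ the restriction of $f'$ is none of these four. It then differs from the restriction of $f$ on an assignment to $S$ of probability at least $\gamma^k$. ∎

**Lemma 3.4** *For each $h\ge2$ there is a $p$ such that all formulas over $B$ of depth at most $h$ are $\gamma$-visible under $D^{(p)}$, where $\log(1/\gamma)$ is $O(h)$, $O(h\log h)$, $O(h^2)$ or $2^{O(h)}$ for types I, II, III or IV respectively.*

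**Proof:** If $\|A_f(p)\|\ge\beta$ for all formulas of depth at most $h$, then we may take $\gamma=\beta^{kh}$, by prescribing the side inputs along a path. By duality we assume that any fixed endpoint under discussion is 0.

*Type I.* If there is a trap, take $p$ in it. Then $\beta$ is constant. Otherwise take $p=k^{-h}/2$. With probability at least $1/2$ all variables of the formula are 0, and then all are sensitive. So $\gamma=p/2$ will do.

*Type II.* Given a funnel, fix a small $s_0\le1/(2C)$, take $p\in J(s_0)$, and put $s_{t+1}=s_t-Cs_t^2$. Formulas of depth at most $t$ have amplification in $J(s_t)$. Since $1/s_{t+1}\le1/s_t+2C$, we get $\beta=h^{-O(1)}$.

If instead all slopes are 1, each gate has an input $i$ with $|\hat g(u)-u_i|\le C\max_ju_j^2$, where $C\ge1$. Take $p=1/(8Ch)$. By induction, the amplifications at depth $t\le h$ are within $4Ctp^2\le p/2$ of $p$. So $\beta=p/2$.

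*Type III.* Take $p=k^{-h}/2$. Every formula is 0 at the zero vector and 1 at some unit vector. Hence $p/2\le A_f(p)\le1/2$, and $\beta=2^{-O(h)}$.

*Type IV.* Take $p=1/2$ and $\gamma=2^{-k^h}$. ∎

**Theorem 3.5** *With $p$ and $\gamma$ as in Lemma 3.4, there is an $m=\gamma^{-6k^2}2^{O(h)}\log n$ such that $m$ points drawn from $D^{(p)}$ have both of the following properties with probability at least $0.99$.*

1. *They form a universal identification sequence.*
2. *For every formula of depth at most $h$, an equivalent $k$-formula can be computed in time $m\,n^{O(1)}$ from its values within Hamming distance $k$ of these points.*

**Proof:** There are at most $n^{2^{O(h)}}$ formulas, so the first property follows from Lemma 3.3 and a union bound.

For the second, find the relevant variables by flipping each variable at each sample point. Maintain a partition of them into blocks, initially singletons, with a known formula $\varphi_i$ on each block such that $f=F(\varphi_1,\dots,\varphi_r)$. Let the first variable of each block be its representative. By Lemma 3.1, $F$ is a $\gamma$-visible $k$-formula.

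Consider a set $S$ of between 2 and $k$ blocks. Suppose that at some sample point each $\varphi_i$, $i\in S$, is sensitive to its representative. Then flipping representatives reveals a restriction of $F$ to $S$. By Lemmas 3.1 and 3.2 and independence, a sample point reveals any given possible restriction with probability at least $\gamma^{k+5k^2}$.

Once all restrictions are revealed, we know which sets $S$ are modules of $F$, and we merge the first such set. One exists whenever $r\ge2$. When $r\le1$, one value of $f$ completes the identification.

The run in which every test has complete information depends only on $f$. The algorithm follows this run provided that each of $n^{O(1)}$ events occurs at some sample point, and each event has probability at least $\gamma^{6k^2}$ per point. A union bound over these events and over $f$ finishes the proof. ∎

## 4 Lower bounds from nearly constant formulas

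In this section we reduce the lower bounds to a question about amplification functions, and we settle that question for type IV.

Let $D$ stand for one of the depth bounds
$$\epsilon^{-O(1)},\qquad O(\log(1/\epsilon)),\qquad O(\log\log(1/\epsilon)).\tag{1}$$
A set $X\subseteq[0,1]$ is *polarizable in depth $D$* if there is a constant $M$ with the following property. For every small $\epsilon$ there are $M$ formulas of depth at most $D$ such that each $p\in X$ has $\|A_f(p)\|\le\epsilon$ for at least one of them. It is essential that $M$ not depend on $\epsilon$.

Polarizability is preserved by finite unions and by preimages under a fixed $A_f$. Call a point *good* for $D$ if some neighborhood of it in $[0,1]$ is polarizable in depth $D$. A compact set of good points is polarizable, and $p$ is good whenever some $A_f(p)$ is.

**Lemma 4.1** *Suppose that $B$ is not of type I and that $[0,1]$ is polarizable in one of the depths (1). Then, for large $h$ and $n\ge2k^h$, the ratio $U_B(h,n)/\log n$ is at least $2^{\Omega(h\log h)}$, $2^{\Omega(h^2)}$ or $2^{2^{\Omega(h)}}$ respectively.*

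**Proof:** A *stage* is a gate with one marked input and with formulas at its other inputs. Its *transmission* $\tau(p)$ is the probability under $D^{(p)}$ that the marked input is sensitive.

For each endpoint $e$ there is a stage with $\tau(e)=0$. If $e$ is fixed, some gate has an insensitive input at $(e,\dots,e)$, because $B$ is not of type I. Suppose $e$ is not fixed. Then both 0 and 1 occur as values $A_f(e)$. Some gate is neither a parity nor its negation, since otherwise $\{1/2\}$ is a trap. This gate has an input that is insensitive under some setting of the others, and formulas can supply that setting at $p=e$.

These two stages satisfy $\tau(p)\le C|p-e|$. In each of them, replace all side variables by copies of one of the $M$ polarizing formulas. We obtain $2M$ stages, and at every $p$ one of them has transmission at most $C\epsilon$. Their depth is at most $h/2$ if we take $\epsilon=h^{-c}$, $2^{-ch}$ or $2^{-2^{ch}}$ respectively, with $c>0$ small.

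Chain $\lfloor h/4M\rfloor$ copies of each stage through their marked inputs. The result is a formula $F(x,y_1,\dots,y_r)$ of depth at most $h$, with $x$ at the lowest marked input and $r+1\le k^h$. Let $E\subseteq\{0,1\}^r$ be the set of settings that make $x$ sensitive. Transmissions multiply, so
$$\Pr_{D^{(p)}}[E]\le\theta:=(C\epsilon)^{\lfloor h/4M\rfloor}\qquad\text{for all }p\in[0,1].$$
Under $D^{(w/r)}$ the weight $w$ has probability at least $1/(r+1)$. Therefore $E$ contains at most a fraction $k^h\theta$ of the vectors of each weight.

Now take a universal identification sequence of length $m$, and assign the first $r$ variables to $y_1,\dots,y_r$ in random order. For some order, at most $mk^h\theta$ members of the sequence have their $y$-part in $E$. The $n-r$ choices of a variable for $x$ give distinct functions that agree on all other members. Hence $mk^h\theta\ge\log(n-r)\ge\frac12\log n$, which gives the stated bounds. ∎

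For $p\in(0,1)$, let $I(p)$ be the smallest closed interval containing all the values $A_f(p)$.

**Lemma 4.2** *The interval $I(p)$ is the smallest invariant interval containing $p$. If there is no trap, it contains an endpoint.*

**Proof:** Each vertex of $I(p)^d$ is a limit of tuples of attained values, so $\hat g$ maps it into $I(p)$. This proves invariance. Minimality follows by induction on formulas. ∎

**Theorem 4.3** *If $B$ is of type IV, then $[0,1]$ is polarizable in depth $O(\log\log(1/\epsilon))$.*

**Proof:** By Lemma 4.2 it suffices to show that both endpoints are good. An endpoint $e$ is good if some formula has $A_f(e)=e$ and $A_f'(e)=0$, since iteration then converges quadratically near $e$. Every fixed endpoint has such a gate. An endpoint that is not fixed is mapped by some gate to the other endpoint. This leaves only the case in which neither is fixed.

In that case there are gates converting each constant to the other. By Lemma 2.1, some gate $g$ has a point $z$ with no sensitive input, and the gradient of $\hat g$ vanishes there. Attach converters to its inputs so that they equal $z$ when $p=0$, and attach one to its output if $g(z)=1$. The resulting formula has $A_f(0)=A_f'(0)=0$. So 0 is good, and hence so is 1. ∎

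## 5 Polarization in logarithmic depth

In this section we treat type III. The first two lemmas also serve for type II. In them, $D$ is either $\epsilon^{-O(1)}$ (*polynomial*) or $O(\log(1/\epsilon))$ (*logarithmic*).

Suppose an amplification function $A$, other than the identity, fixes an endpoint $e$. It sends a point at small distance $u$ from $e$ to distance $u\pm cu^j(1+o(1))$, where $c>0$, and $j=1$ exactly when $A'(e)\ne1$. We call $e$ *repelling* or *attracting* according to the sign. For small fixed $\delta$, iteration crosses the range of distances $[\epsilon,\delta]$ in $\epsilon^{-O(1)}$ steps, and in $O(\log(1/\epsilon))$ steps if $j=1$. In particular, an attracting endpoint is good for the corresponding depth.

**Lemma 5.1** *Suppose that every point of $(0,1)$ is good for $D$, and that some amplification function $A$ other than the identity fixes an endpoint. If $D$ is logarithmic, suppose also that $A'(e)\neq1$ at each endpoint that $A$ fixes. Then $[0,1]$ is polarizable in depth $D$.*

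**Proof:** Assume $A(0)=0$. It suffices to polarize $X=A([0,1])$. Either $A(1)=1$ or $1\notin X$, so $A$ fixes every endpoint that lies in $X$. Let $K_u$ be the set of points of $X$ at distance at least $u$ from all repelling endpoints. For $u>0$ this is a compact set of good points, and so is polarizable.

Choose $\delta<1/2$ so small that a point within $\delta$ of a repelling endpoint moves away from it as described above, but to distance less than $1/2$. The compact set $A(K_\delta)$ contains no repelling endpoint, so it lies in $K_\eta$ for some $0<\eta\le\delta$. It follows that $A(K_\eta)\subseteq K_\eta$.

Every point of $K_\epsilon$ enters $K_\delta$ within $T$ steps, for some $T$ within the bound $D$. Hence $A^T(K_\epsilon)\subseteq K_\eta$. Composing the formulas that polarize $K_\eta$ with $A^T$ handles $K_\epsilon$. A single variable handles $X\setminus K_\epsilon$. ∎

Call an invariant interval $[0,b]$, with $0<b\le1$, *minimal* if no proper subinterval meeting $(0,1)$ is invariant.

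**Lemma 5.2** *Let $B$ be of type II and $D$ polynomial, or of type III and $D$ logarithmic. Suppose that, for $B$ and for its dual, every point of $(0,b)$ is good whenever $[0,b]$ is minimal. Then every $p\in(0,1)$ is good.*

**Proof:** Let $Z$ be the set of $b\in(0,1)$ for which $[0,b]$ is invariant. If $Z$ and the corresponding set for the dual are both empty, then $[0,1]$ is minimal and we are done. Otherwise, by Lemma 4.2 and duality, we may assume $Z\ne\emptyset$ and $0\in I(p)$. Then $A_f(p)$ takes arbitrarily small positive values, so it suffices to show that all small positive numbers are good.

If $b=\inf Z>0$, then $[0,b]$ is invariant by continuity, and minimal because there is no trap. The hypothesis applies.

If $\inf Z=0$, then 0 is fixed, and $A_g(b)\le b$ for all gates $g$ and all $b\in Z$. Since $\{b\}$ is not a trap, some gate satisfies $A_g(b)<b$ for arbitrarily small $b$. So 0 is attracting for that gate, which suffices for polynomial $D$. Moreover all slopes at 0 are at most 1. For type III they are not all 1, so one of them is 0, which suffices for logarithmic $D$. ∎

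From now on fix a minimal interval $[0,b]$ and a point $p\in(0,b)$. Then $I(p)=[0,b]$. Since gates have no interior extrema, every $A_f(p)$ lies strictly between 0 and $b$.

We work with pairs of formulas $f_0,f_1$, described by the *state*
$$(x,y)=(A_{f_0},\ b-A_{f_1}).$$
A suitable fixed pair has its state as near the origin as we wish, throughout a neighborhood of $p$.

Feeding copies of $f_0$ and $f_1$ to a gate gives amplification $V(x,y)$. Here $V$ is one of finitely many polynomials of degree at most $k$, each mapping $[0,b]^2$ into $[0,b]$. Put
$$\mathcal P=\{V:V(0,0)=0\},\qquad \mathcal Q=\{b-V:V(0,0)=b\}.$$
These polynomials vanish at the origin and are nonnegative on $[0,b]^2$. At the cost of one level of depth we can make a *move*: either $x\leftarrow P(x,y)$ with $P\in\mathcal P$, or $y\leftarrow Q(x,y)$ with $Q\in\mathcal Q$. The same sequence of moves must work throughout the neighborhood.

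**Lemma 5.3** *If there is no funnel, then $p$ is good for logarithmic depth.*

**Proof:** Call $P\in\mathcal P$ a *contraction* if $P=xR(x,y)$ for a polynomial $R$ with $R(0,0)<1$. Repeating a contraction near the origin decreases $x$ geometrically. So assume there is none.

Suppose $b<1$. The equation $P(0,0)=0$ says that the gate never outputs 1 when its $f_0$-inputs are 0, since every setting of the other inputs has positive probability. Thus $x$ divides every $P\in\mathcal P$, and $P(s,0)\ge s-Cs^2$. The remaining polynomials $V(s,0)$ exceed $s$ for small $s$, and none exceeds $b$. So $[s,b]$ is a funnel, a contradiction.

Hence $b=1$. The linear coefficients of the polynomials in $\mathcal P$ and $\mathcal Q$ now count sensitive inputs, and so are nonnegative integers. By Lemma 2.1 one of these polynomials has no linear part. Passing to the dual if necessary (where we may again assume there is no contraction), call it $P_0\in\mathcal P$.

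If some $Q_0\in\mathcal Q$ has no linear term in $y$, then the move $P_0$ followed by $Q_0$ sends $(x,y)$ to a state of size $O(\max(x,y)^2)$. Repeating these two moves proves the lemma.

Otherwise $Q(s^{k+1},s)\ge s-Cs^2$ for every $Q\in\mathcal Q$. Consider any $P\in\mathcal P$. If $x$ divides $P$, then $P(s^{k+1},s)\ge s^{k+1}(1-Cs)$. If not, then $P(0,s)\ge cs^k$ for some $c>0$, so $P(s^{k+1},s)\ge s^{k+1}$ for small $s$. Thus $[s^{k+1},1-s]$ is a funnel, again a contradiction. ∎

**Theorem 5.4** *If $B$ is of type III, then $[0,1]$ is polarizable in depth $O(\log(1/\epsilon))$.*

**Proof:** By Lemmas 5.2 and 5.3, every point of $(0,1)$ is good. Assume that 0 is the fixed endpoint with positive slopes. Some gate $g_1$ has slope at least 2 there. If 1 is not fixed, choose $g_2$ with $A_{g_2}(1)=0$. If 1 is fixed, choose $g_2$ whose slope at 1 is not 1.

Then $A=A_{g_1}\circ A_{g_2}$ has $A(0)=0$ and $A'(0)\ge2$. Also either $A(1)=0$, or $A'(1)$ is a product of nonnegative integers that are not both 1. Lemma 5.1 applies. ∎

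## 6 Polarization in polynomial depth

In this section we treat type II, keeping the notation of Section 5. By minimality, no interval $[x,b-y]$ with $(x,y)\neq(0,0)$ small and nonnegative is invariant. Some $V(x,y)$ therefore lies outside it. By continuity this means that
$$P(x,y)<x\ \text{ for some }P\in\mathcal P,\quad\text{or}\quad Q(x,y)<y\ \text{ for some }Q\in\mathcal Q.\tag{2}$$

Some move thus always helps, but which one depends on the state. Our plan is to decrease $y$ until it stalls at a value determined by $x$. At that point one fixed move decreases $x$.

We use two standard facts [4]. First, a function defined from polynomials by a first-order formula over the reals is semialgebraic. Second, a semialgebraic function $u$ on $(0,\delta)$ is continuous, monotone and of constant sign on some $(0,\delta')$; if it is positive there, then $u(x)\ge x^N$ for some $N$ and all small $x$.

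Fix $\delta<b/2$ so small that the following hold.

- Statement (2) is true on $[0,\delta]^2$ minus the origin.
- On $[0,2\delta]^2$, each $Q\in\mathcal Q$ is nondecreasing in $y$ or satisfies $|\partial Q/\partial y|\le1/2$. This is possible because $\partial Q/\partial y\ge0$ at the origin.
- Some $Q_1\in\mathcal Q$ has $Q_1(0,y)<y$ for all $0<y\le\delta$. This is possible by (2) at $x=0$, since $\mathcal Q$ is a finite set of polynomials.

Choose $f_1$ and $\delta_1>0$ so that $y\in[\delta_1,\delta]$ throughout a neighborhood of $p$.

**Lemma 6.1** *Let $Q\in\mathcal Q$, and let $\psi$ be semialgebraic with $Q(x,\psi(x))<\psi(x)$ and $0\le\psi(x)\le\delta$ for small $x>0$. Let $\psi^-(x)$ be the largest solution of $Q(x,y)=y$ in $[0,\psi(x))$. There are $\delta'>0$ and $N$ such that, for all small $\eta$ and all $x\in[\eta,\delta']$:*

1. *$\psi^-(x)\le\psi(x)-\eta^N$;*
2. *$\lceil\eta^{-N}\rceil$ repetitions of the move $Q$ bring every $y\in[\psi^-(x),\psi(x)+\eta^N]$ to within $\eta$ of $\psi^-(x)$.*

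**Proof:** The solution exists because $Q(x,0)\ge0$. Choose $\delta'\le\delta$ so that on $(0,\delta']$ the hypotheses hold, $\psi$ and $\psi^-$ are continuous, and $Q(x,0)\le\delta$. The minimum of $\psi-\psi^-$ on $[\eta,\delta']$ is a positive semialgebraic function of $\eta$. This gives the first claim.

If $|\partial Q/\partial y|\le1/2$, then $Q(x,\cdot)$ maps $[0,2\delta]$ into itself and at least halves distances, which gives the second claim.

Otherwise $Q$ is nondecreasing in $y$. Let $\kappa(\eta)$ be the minimum of $y-Q(x,y)$ on the compact set
$$\eta\le x\le\delta',\qquad\min(\psi^-(x)+\eta,\ \psi(x))\le y\le\psi(x).$$
It is positive and semialgebraic, and so is at least a power of $\eta$. Since $Q$ is Lipschitz, for large $N$ we have $y-Q(x,y)\ge\kappa(\eta)/2\ge\eta^N$ even when the upper limit is raised to $\psi(x)+\eta^N$.

The iterates never increase, and by monotonicity they never fall below $\psi^-(x)$. They lose at least $\eta^N$ per step until they are within $\eta$ of it. ∎

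Call a semialgebraic function $\psi$ *attainable* if there is a $\delta'>0$ with the following property. For each small $\eta$, one sequence of $\eta^{-O(1)}$ moves from $\mathcal Q$ brings every state in $[\eta,\delta']\times[\delta_1,\delta]$ to a state with $|y-\psi(x)|\le\eta$.

**Lemma 6.2** *There are an attainable $\psi$ with values in $[0,\delta]$ and a $P\in\mathcal P$ such that $P(x,\psi(x))<x$ for all small $x>0$.*

**Proof:** Apply Lemma 6.1 to $Q_1$ and the constant function $\delta$. The resulting root tends to 0 with $x$, since 0 is the only solution of $Q_1(0,y)=y$ in $[0,\delta]$. It is therefore below $\delta_1$ for small $x$, and so is attainable.

Suppose $\psi$ is attainable and some $Q$ has $Q(x,\psi(x))<\psi(x)$ for all small $x$. Then $\psi^-$ is attainable too: attain $\psi$ with accuracy $\eta^N$, and apply Lemma 6.1.

Repeat this step as long as possible. Each $Q$ is used at most $k$ times, because for small $x$ each use gives a new root of the nonzero polynomial $y\mapsto Q(x,y)-y$. When the process stops, $Q(x,\psi(x))\ge\psi(x)$ for all $Q$ and all small $x$, since semialgebraic functions have constant sign near 0. By (2) and the same fact, some fixed $P$ has the required property. ∎

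**Lemma 6.3** *The point $p$ is good for polynomial depth.*

**Proof:** Let $\chi(x)=P(x,\psi(x))$. Both $\chi(x)$ and $x-\chi(x)$ are nonnegative, semialgebraic and tend to 0. Shrink $\delta'$ so that both are continuous and nondecreasing on $(0,\delta']$, and so that $\chi$ is either positive or identically zero there. In particular, $\chi$ is 1-Lipschitz.

A *round* starts from the current $f_0$ and the original $f_1$, attains $\psi$ with accuracy $\eta$, and makes the move $P$. It adds $\eta^{-O(1)}$ to the depth. It replaces any $x\in[\eta,\delta']$ by a value within $L\eta$ of $\chi(x)$, for a constant $L\ge1$.

Choose the initial $f_0$ with $A_{f_0}(p)<\delta'/2$, and choose $x_0<\delta'/2$ slightly larger than this value. Then throughout a neighborhood of $p$ the initial state satisfies
$$\max(\chi(x_0),x_0/2)\le x\le x_0.$$

Given $\epsilon<x_0/2$, let $t$ be least with $\chi^t(x_0)\le\epsilon$. Each of these $t$ iterations loses at least $\epsilon-\chi(\epsilon)$, so $t\le\epsilon^{-O(1)}$. If $\chi$ is positive, put $\mu=\chi(\epsilon)$. Then for $j<t$,
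$$\chi^j(x)\ge\chi^{j+1}(x_0)\ge\chi^t(x_0)\ge\mu.$$
If $\chi$ is zero, then $t=1$, and $x\ge\mu$ holds with $\mu=\epsilon$. In both cases $\epsilon^{O(1)}\le\mu\le\epsilon$.

Run $t$ rounds with $\eta=\mu/(2Lt)$. By induction, the value after $j$ rounds is within $jL\eta\le\mu/2$ of $\chi^j(x)$. For $j<t$ it therefore lies in $[\eta,\delta']$, as the next round requires. The final value is at most $2\epsilon$, and the depth is $\epsilon^{-O(1)}$. ∎

We can now assemble the classification.

**Theorem 6.4** *Let $B$ be any basis. For all sufficiently large $h$ and all $n\ge2k^h$,*
$$\frac{U_B(h,n)}{\log n}=\begin{cases}2^{\Theta(h)}&\text{for type I,}\\ 2^{\Theta(h\log h)}&\text{for type II,}\\ 2^{\Theta(h^2)}&\text{for type III,}\\ 2^{2^{\Theta(h)}}&\text{for type IV.}\end{cases}$$
*For every constant $c>0$, the length $U_B(\lfloor c\log n\rfloor,n)$ is accordingly $n^{\Theta(1)}$, $n^{\Theta(\log\log n)}$, $n^{\Theta(\log n)}$ or $2^{n^{\Theta(1)}}$.*

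**Proof:** The upper bounds follow from Theorem 3.5, and they hold for all $n\ge2$.

For type I, take a formula with $r=k^{\lfloor h/2\rfloor}\le\sqrt n$ variables. Varying its set of variables gives at least $\binom nr\ge n^{r/2}$ functions, so $U_B(h,n)\ge(r/2)\log n$.

For type II, every point of $(0,1)$ is good for polynomial depth by Lemmas 5.2 and 6.3. As there is no trap, some gate has $A_g(1/2)\ne1/2$. So $A_g(p)$ is neither $p$ nor $1-p$, and it has degree at least 2. Hence $A_g\circ A_g$ is not the identity. It fixes an endpoint, as does the square of any map of $\{0,1\}$ to itself. Lemmas 5.1 and 4.1 now give the lower bound.

For types III and IV, combine Lemma 4.1 with Theorems 5.4 and 4.3.

For the last statement, apply the lower bounds at depth $\min(\lfloor c\log n\rfloor,\lfloor\log_k(n/2)\rfloor)$. ∎

## 7 Monotone bases and other examples

For monotone gates the criterion takes a simple form. Call an input a *veto* if setting it to 0 forces the output 0, and a *pass* if setting it to 1 forces the output 1.

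**Corollary 7.1** *Let $B$ consist of monotone gates of fan-in at least 2. Its type is given by the first condition that holds:*

- *I: the functions $A_g$ share a fixed point in $(0,1)$, or all gates are ANDs, or all are ORs;*
- *II: every gate has exactly one veto, or every gate has exactly one pass;*
- *III: every gate has a veto, or every gate has a pass;*
- *IV: none of these.*

**Proof:** A monotone function with at least two relevant inputs satisfies $p(1-p)A_g'(p)>A_g(p)(1-A_g(p))$ on $(0,1)$ [11, 3]. Hence
$$\rho_g(p)=\frac{A_g(p)}{1-A_g(p)}\cdot\frac{1-p}{p}$$
is strictly increasing. A trap $[a,b]$ requires $\rho_g(a)\ge1\ge\rho_g(b)$, so it is a common fixed point.

A funnel would require $\rho_g\ge1-o(1)$ at its left end and $\rho_g\le1+o(1)$ at its right end as $s\to0$. This is impossible, since for small $s$ its intervals all contain one fixed interval of positive length.

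Finally, both endpoints are fixed. The slope at 0 counts passes, and the slope at 1 counts vetoes. ∎

For example, the single gate $x\wedge(y\vee z)$ is of type II, the gate $w\wedge x\wedge(y\vee z)$ is of type III, and $\{\wedge,\vee\}$ is of type IV.

The examples of Section 1 are checked as follows. Implication has $A(p)=1-p(1-p)>p$ on $(0,1)$, so it has no trap. Its only fixed endpoint is 1, with slope 1, which gives type II. Adding $\wedge$ rules out funnels and introduces a slope of 2, which gives type III. Three-input majority has no funnel, and its only trap is $\{1/2\}$. Since NAND fixes none of $0$, $1/2$ and $1$, the basis $\{\mathrm{MAJ},\mathrm{NAND}\}$ is of type IV.

Funnels cannot be dropped from the criterion. Consider NOT together with the three-input not-all-equal gate. There is no fixed endpoint, and a trap would have the form $[a,1-a]$. But bits with means $a,a,1-a$ are all equal with probability $a(1-a)<a$, so there is no trap. By Lemma 2.1 this basis is of type II.

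Nor can traps be replaced by fixed points. Let $g$ have a uniformly random truth table on $k$ inputs. At a vertex of $[1/4,3/4]^k$, the value $\hat g$ is a weighted average of independent fair bits, with squared weights summing to $(5/8)^k$. By Hoeffding's inequality, $g$ fails to preserve $[1/4,3/4]$ with probability at most
$$2^{k+1}\exp\!\big(-(8/5)^k/8\big).$$
So for large $k$, almost all $k$-input gates, together with NOT, form a single basis of type I. It has no common fixed point, since NOT fixes only $1/2$ and most gates are unbalanced.

## 8 Summary

We have shown that the shortest universal identification sequence for read-once formulas over a finite basis has one of four orders of growth, and that the behavior of the gates on independent random bits decides which. In every case that order is achieved by sampling from a single distribution $D^{(p)}$. For monotone bases other than pure AND or pure OR, the common fixed point exploited by Goldman, Kearns and Schapire is necessary as well as sufficient for polynomial length at logarithmic depth. The constants in the exponents depend on the basis, and we have not determined them.
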